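\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Repeated Grover Search Is Asymptotically Query-Optimal\\ for Boolean Oracles of Bounded VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the oracle identification problem (OIP), a black box is promised to be one of the $M$ rows of a known Boolean matrix $S$ with $N$ columns, and we must find out which. The worst case over all matrices of a given size is known. We study the quantum query complexity $Q$ of each individual matrix, in terms of its VC dimension $d$. Only queries are counted.
(i) For the OIP, and for computing any other function of the oracle, a sequence of Grover searches with classical processing in between is optimal within a factor $O(d^{7/2})$, which depends on neither $N$ nor $M$.
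(ii) The adversary lower bound with positive weights is tight within the same factor.
(iii) Both factors can be replaced by $O(d\log^2 2Q)$, and neither can be $o(d)$.
Thus, for every family of matrices with a forbidden submatrix, these two basic tools determine the quantum query complexity up to a constant. It follows that the $\Omega(\log M)$ lower bound for ordered search holds for the OIP in every such family.
\end{abstract}

\section{Introduction}
A Boolean \emph{oracle} with $N$ possible queries is a string $x\in\{0,1\}^N$. A set $S$ of $M$ oracles is then a matrix with one row for each oracle and one column for each query. In the \emph{oracle identification problem} (OIP) of Ambainis, Iwama, Kawachi, Masuda, Putra and Yamashita \cite{AIK04}, we know $S$ and must determine which row is in the black box. Learning theory calls this exact learning with membership queries.

Three $N\times N$ matrices show how much the answer can vary. The identity matrix is the Grover search and takes $\Theta(\sqrt N)$ quantum queries \cite{Gro96,Amb02}. The triangular matrix is ordered search and takes $\Theta(\log N)$ \cite{Amb99,HNS02}. The inner product matrix is the Bernstein--Vazirani problem and takes one \cite{BV97}.

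The general algorithms of \cite{AIK04} share a simple form: flip some columns, run a Grover search or a classical query, eliminate rows, and repeat. The lower bounds there come from the adversary method with positive weights \cite{Amb02}. The two meet for some families, such as sparse random matrices, but neither tool is always sufficient. Grover searches cannot match the Bernstein--Vazirani algorithm, and positive weights can be far from tight \cite{HLS07}.

In this paper we ask when these tools give the right answer. We show that they do so whenever the VC dimension is bounded. A family of matrices has bounded VC dimension exactly when some fixed matrix never occurs in it as a submatrix, up to the order of rows and columns. Examples are Grover search, ordered search, search in trees, incidence matrices of projective planes, and halfspaces or balls in a fixed dimension. With high probability, so are the random matrices of density $N^{-\Omega(1)}$ studied in \cite{AIK04}.

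{\bf Our Contribution.}
Let $S$ have VC dimension at most $d$, and let $F$ be any nonconstant function on $S$. The OIP is the case $F(x)=x$. Write $Q(F)$ for the quantum query complexity and $A(F)$ for the positive-weight adversary bound. Write $G(F)$ for the query complexity of algorithms whose only quantum operation is a Grover search, from an initial distribution of their choice, followed by a measurement. We prove
\[
 \tfrac1{36}A(F)\le Q(F)\le G(F)=O\bigl(d^{7/2}A(F)\bigr),
\]
where the last bound is the new one. Hence:
(i)~For fixed $d$, repeated Grover search is optimal up to a constant factor for every matrix and every function. More generally, it reproduces the output distribution of any quantum algorithm on $S$, to any constant accuracy, with constant overhead.
(ii)~For fixed $d$, we have $Q(F)=\Theta(A(F))$.
(iii)~The factor $d^{7/2}$ can be replaced by $d\log^2 2A(F)$, and each of the ratios $G/Q$ and $Q/A$ can be $\Omega(d)$.

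Two consequences follow. Every OIP of bounded VC dimension needs $\Omega(\log M)$ quantum queries. If a fixed identity matrix is forbidden, even after column flips, then quantum algorithms save only a constant factor over randomized ones. All our bounds concern queries. We do not claim that the classical computation between the searches is efficient.

The proof turns adversary weights into an algorithm that repeatedly identifies the oracle \emph{approximately}. How approximation affects the OIP was raised at the end of \cite{AIK04}. The main difficulty is that the same weights may be useful at many levels of precision, so that paying for all levels loses logarithmic factors. We avoid this loss with a potential function built from the shattered sets of columns.

{\bf Related Results.}
Kothari \cite{Kot14} improved the bounds of \cite{AIK04} and showed that the hardest matrix with $M>N$ needs $\Theta(\sqrt{N\log M/(1+\log(N/\log M))})$ queries. For an individual matrix with splitting parameter $\hat\gamma$, the complexity is $\Omega(1/\sqrt{\hat\gamma})$ \cite{SG04} and $O(\log M/\sqrt{\hat\gamma\log(1/\hat\gamma)})$ \cite{Kot14}; see also \cite{AS05}. The gap between these bounds grows with $M$ even when $d=1$. Aaronson and Ben-David \cite{AB16} showed that $O(Q(F)^2\log M)$ classical queries suffice for Boolean-valued $F$. Arunachalam, Gilani and Mande \cite{AGM26} recently found OIPs with cubic quantum speedups.

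With negative weights, the adversary bound is always tight \cite{HLS07,Rei11,LMR11}. The resulting algorithm is one long coherent computation on a space given by a semidefinite program. Ours uses only the query register and keeps no quantum state from one search to the next. Several papers turn a given classical decision tree into a faster quantum algorithm \cite{LL16,BT20,CMP25}. Our result goes in the opposite direction, from an arbitrary quantum algorithm to a classical strategy of searches.

We borrow two ideas from learning theory. Predicting a bit by comparing the measure of the sets that remain shattered is due to Hanneke \cite{Han12}, and was used for prediction with abstention in \cite{GHMS23}. Salmon, Strelchuk and Gur \cite{SSG24} used amplitude amplification to learn with error $\varepsilon$ from $d/\sqrt\varepsilon$ queries, up to logarithmic factors. Lemma~\ref{approx} is a version for our setting without those factors.

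\section{Formalization}
Throughout, $S\subseteq\{0,1\}^N$ has $M$ rows and $x\in S$ is the input oracle. A query maps $|i\rangle|b\rangle$ to $(-1)^{bx_i}|i\rangle|b\rangle$. For a nonconstant function $F$ on $S$, let $Q(F)$ and $R(F)$ be the worst-case numbers of quantum and randomized queries needed to compute $F$ with error at most $1/3$.

We identify $x\oplus y$ with the set of columns where $x$ and $y$ differ. For a nonnegative vector $w$ we write $w(I)=\sum_{i\in I}w_i$ and $|w|=\sum_iw_i$. A set $Z$ of rows \emph{shatters} a set $I$ of columns if all $2^{|I|}$ patterns on $I$ occur in $Z$. The \emph{VC dimension} of $S$ is the largest size of a set that it shatters. We always let the integer $d\ge1$ be an upper bound on it.

A \emph{Grover call} is specified by a string $z\in\{0,1\}^N$, an integer $r\ge0$, and a distribution $p$ on the columns and one dummy index. The columns in $x\oplus z$ are \emph{marked}, so $z$ plays the role of the Column Flip of \cite{AIK04}. The call prepares $\sum_i\sqrt{p_i}|i\rangle$ and applies $r$ Grover iterations. Each iteration changes the sign of the marked columns and then reflects about the initial state. The call then measures, and if the outcome is a column, it queries that column classically. Its \emph{cost} is $r+1$. If $p(x\oplus z)=\sin^2\theta$, the iterations multiply the nonzero marked and unmarked amplitudes by
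\begin{equation}\label{amp}
 \frac{\sin((2r+1)\theta)}{\sin\theta}\qquad\text{and}\qquad\frac{\cos((2r+1)\theta)}{\cos\theta},
\end{equation}
respectively \cite{BHMT02}.

A \emph{Grover algorithm} is a classical randomized algorithm that accesses $x$ only through Grover calls. Let $G(F)$ be the least worst-case total cost of a Grover algorithm computing $F$ with error at most $1/3$. A classical query is a call with $r=0$, so $Q(F)\le G(F)\le R(F)$.

A \emph{weight scheme of size $T$} assigns to each row $x$ a vector $a_x\in\mathbb R_{\ge0}^N$ with $\|a_x\|^2\le T$. Put
\[
 \kappa(x,y)=\sum_{i\in x\oplus y}a_x(i)a_y(i),
\]
and call $x,y$ \emph{separated} if $\kappa(x,y)\ge1$. Let $A(F)$ be the least size of a scheme that separates all pairs with $F(x)\ne F(y)$. Clearly $A(F)\ge1$. This is the minimax form of the adversary bound \cite{LM04}, and it equals the best bound obtainable with positive weights \cite{SS06}. We use the standard lower bound in the following form.

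\begin{proposition}\label{adv}
For every $q$-query quantum algorithm and every $\delta>0$, there is a weight scheme of size $4q/\delta^2$ that separates all pairs of rows whose output distributions have total variation distance at least $\delta$. In particular, $A(F)\le36Q(F)$.
\end{proposition}
\begin{proof}
Let $b_x(i)^2$ be the probability of query index $i$ on input $x$, summed over the $q$ queries. One query changes the inner product of the states for $x$ and $y$ by at most twice the sum, over $i\in x\oplus y$, of the product of the norms of their components at $i$. By the Cauchy--Schwarz inequality, the final states satisfy $\|\psi_x-\psi_y\|^2\le4\sum_{i\in x\oplus y}b_x(i)b_y(i)$. The total variation distance is at most $\|\psi_x-\psi_y\|$, so we can take $a_x=2b_x/\delta$. For the last claim take $\delta=1/3$.
\end{proof}

We also need two results from classical learning theory.

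\begin{proposition}\label{pac}
Suppose that we see the values of $x\in S$ on $n$ columns drawn independently from a distribution $p$.
\begin{enumerate}
\item[(a)] \cite{HLW94} We can output a string $h$ with $\E\,p(h\oplus x)=O(d/n)$.
\item[(b)] \cite{Han16} There is an absolute constant $c$ such that, if $n\ge c(d+\ln(1/\gamma))/\varepsilon$, we can output $h$ such that $p(h\oplus x)\le\varepsilon$ with probability at least $1-\gamma$.
\end{enumerate}
\end{proposition}

Finally, we use the minimax theorem as follows. Let $\mathcal K\subseteq[0,1]^n$ be convex and let $\varepsilon>0$. Suppose that, for every distribution on the coordinates, some vector of $\mathcal K$ has average at most $\varepsilon$. Then some vector of $\mathcal K$ has all entries at most $2\varepsilon$. (The factor $2$ lets us ignore whether $\mathcal K$ is closed.)

\section{General Upper Bounds}
This section gives two ways to turn a weight scheme into an algorithm. The first loses a factor that depends only on $d$, and the second is better when $d$ is large. We begin with two tools.

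{\bf Approximate Identification.}
An \emph{approximator} is a randomized procedure with access to $x$. Given a distribution $p$ on the columns and an integer $m\ge1$, it returns $h\in\{0,1\}^N$ such that
\[
 \E\,p(h\oplus x)\le1/m^2\qquad\text{for every }x\in S.
\]
Different calls use independent randomness. We say that a call has \emph{price} $m$, and that a classical query has price $1$. The price of an algorithm is its worst-case total price.

\begin{lemma}\label{approx}
There is an approximator which is a Grover algorithm of cost $O(dm)$.
\end{lemma}
\begin{proof}
We first recall how to find all marked items \cite{GW02}. Suppose that $x$ differs from a known string $z$ in at most $k$ of $n$ given columns. For $t=\min(k,n),\ldots,1$, make a Grover call with $r=\lceil\sqrt{n/t}\,\rceil$. Give each of the $n$ columns probability $\sin^2(\pi/(4r+2))/t\le1/n$, and give the rest to the dummy index. If a marked column is found, correct $z$ there. By (\ref{amp}), the call surely succeeds when exactly $t$ of the columns are marked. By induction, at most $t-1$ are marked after it. We thus learn $x$ on all $n$ columns at cost $O(\sqrt{nk})$.

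Let $L=\lceil\log_2(9m^2)\rceil$ and $h_0=0^N$. For $l=1,\ldots,L$, put $\gamma_l=4^{-(L-l+1)}$ and $k_l=c'(d+L-l+1)$, where $c'$ is a large integer constant. Stage $l$ is as follows.

{\it Step 1.} Draw $2^lk_l$ columns from $p$. Find the values of $x$ on them by the above procedure, with $z=h_{l-1}$ and $k=4k_l$.

{\it Step 2.} Apply Proposition~\ref{pac}(b) with $\varepsilon=2^{-l}$ and $\gamma=\gamma_l$ to get $h$. (If no row fits the values found, take any $h$.) Put $h_l=h$ if $p(h\oplus h_{l-1})\le3\cdot2^{-l}$, and $h_l=h_{l-1}$ otherwise.

The output is $h_L$. The cost is $\sum_lO(k_l2^{l/2})=O(d2^{L/2})=O(dm)$.

Call $l$ good if $p(h_l\oplus x)\le2^{-l}$. Then $0$ is good. Suppose that $l-1$ is good. The expected number of marked samples in Step 1 is at most $2k_l$. By the Chernoff bound, their number exceeds $4k_l$ with probability at most $e^{-2k_l/3}\le\gamma_l$. Any $h$ with error at most $2^{-l}$ passes the test in Step 2. Hence $l$ is bad with probability at most $2\gamma_l$. If $l$ is the first bad stage, the tests still guarantee
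$p(h_L\oplus x)\le2^{-l+1}+\sum_{j\ge l}3\cdot2^{-j}\le8\cdot2^{-l}$. Therefore
\[
 \E\,p(h_L\oplus x)\le2^{-L}+\sum_{l=1}^L16\gamma_l2^{-l}\le9\cdot2^{-L}\le1/m^2.\qedhere
\]
\end{proof}

{\bf Shattering Potential.}
The usual Column Flip guesses the majority value in each column, so that a wrong guess halves the number of rows. We need a measure of progress that does not involve this number. For a nonempty $Z\subseteq S$ and $w\in\mathbb R_{\ge0}^N$, define
\[
 e_k=\sum_{\substack{|I|=k\\ Z\text{ shatters }I}}\ \prod_{i\in I}w_i,\qquad
 P(\lambda)=\sum_{k=0}^de_k^2\lambda^{-2k},\qquad
 \Phi(Z,w)=\frac1{\pi d}\int_0^\infty\ln P(\lambda)\,d\lambda .
\]
Since $e_0=1$, we have $\Phi\ge0$. The next lemma says that added weight raises $\Phi$ by at most its own amount. It also divides the columns into blocks, such that one wrong guess in a block lowers $\Phi$ by a fixed fraction, for fixed $d$, of the weight of the whole block.

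\begin{lemma}\label{pot}
(a) If $\emptyset\ne Z'\subseteq Z$, then $\Phi(Z',w)\le\Phi(Z,w)$.

(b) We have $\Phi(Z,0)=0$. If $w'\ge w$ entrywise, then $\Phi(Z,w')\le\Phi(Z,w)+|w'|-|w|$.

(c) For every $Z$ and $w$, there is a string $z$ that agrees with all columns constant on $Z$, and a partition of the other columns of positive weight into blocks $J_l$ $(l\in\mathbb Z)$, with the following properties. For $i\in J_l$,
\begin{equation}\label{drop}
 \Phi(\{x\in Z:x_i\ne z_i\},w)\le\Phi(Z,w)-2^l,
\end{equation}
and the numbers $\beta_l=w(J_l)/2^l$ satisfy
\begin{equation}\label{beta}
 \max_l\beta_l=O(d^2),\qquad\sum_l\beta_l^{1/3}=O(d^{5/3}).
\end{equation}
\end{lemma}
\begin{proof}
Part (a) holds because removing rows cannot increase any $e_k$.

(b) Write $\partial_i$ for $\partial/\partial w_i$. Subsets of shattered sets are shattered. Hence $0\le\partial_ie_k\le e_{k-1}$, and $e_k>0$ implies $e_{k-1}>0$. For each $k\ge1$ with $e_k>0$, put $\rho_k=e_k/e_{k-1}$. Sums involving $\rho_k$ range over these $k$. Keeping only two terms of $P$ gives
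\begin{equation}\label{two}
 \frac{e_{k-1}e_k\lambda^{-2k}}{P(\lambda)}\le\frac{\rho_k}{\rho_k^2+\lambda^2}.
\end{equation}
Thus $0\le\partial_i\ln P(\lambda)\le2\sum_k\rho_k/(\rho_k^2+\lambda^2)$, and the integral of the right side over $\lambda>0$ is at most $\pi d$. Integrating along the segment from $w$ to $w'$ proves the inequality. For $w=0$ we have $P=1$, so $\Phi(Z,0)=0$. In particular, $\Phi(Z,w)\le|w|$ is finite.

(c) Let $i$ be a column that is not constant on $Z$. Let $Z^b=\{x\in Z:x_i=b\}$, and let $e_k^b$ and $P^b$ be the corresponding quantities. A set shattered by $Z^0$ or by $Z^1$ is shattered by $Z$ and does not contain $i$. If both shatter $I$, then $Z$ shatters $I\cup\{i\}$. (This is the step in Pajor's proof of the Sauer--Shelah lemma \cite{Paj85}.) Hence $e_k^0+e_k^1\le e_k+\partial_ie_{k+1}$, where $e_{d+1}=0$. Since also $e_k^b\le e_k$, we get
\[
 P^0+P^1\le(1+q_i)P,\qquad\text{where}\quad
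 q_i(\lambda)=\frac1{P(\lambda)}\sum_{k=1}^de_{k-1}(\partial_ie_k)\lambda^{-2k+2}\in[0,1].
\]
By the inequality of arithmetic and geometric means,
\[
 \ln(P/P^0)+\ln(P/P^1)\ge-2\ln\frac{1+q_i}2\ge1-q_i .
\]
So for at least one value of $b$,
\[
 \Phi(Z,w)-\Phi(Z^b,w)\ge c_i:=\frac1{2\pi d}\int_0^\infty(1-q_i(\lambda))\,d\lambda .
\]
Set $z_i=1-b$. Note that $c_i$ is finite.

We next show that little weight lies on columns with small $c_i$. Since $\sum_iw_i\partial_ie_k=ke_k$,
\[
 \sum_iw_iq_i(\lambda)\le\frac d{P(\lambda)}\sum_{k=1}^de_{k-1}e_k\lambda^{-2k+2}\le d\,\varphi(\lambda),
\]
where
\[
 \varphi(\lambda)=\lambda\cdot\min\Bigl\{1,\ \sum_k\min\Bigl(\frac\lambda{\rho_k},\frac{\rho_k}\lambda\Bigr)\Bigr\}.
\]
The first bound in the minimum is the Cauchy--Schwarz inequality, and the second follows from (\ref{two}). The function $\varphi$ is nondecreasing. Let $s>0$ and $v=4\pi ds$. If $c_i\le s$, then $\int_0^vq_i\,d\lambda\ge v/2$. Multiplying by $w_i$ and summing, we obtain $w(\{i:c_i\le s\})\le2d\,\varphi(v)$, that is,
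\begin{equation}\label{small}
 \frac{w(\{i:c_i\le s\})}s\le8\pi d^2\min\Bigl\{1,\ \sum_k\min\Bigl(\frac v{\rho_k},\frac{\rho_k}v\Bigr)\Bigr\}.
\end{equation}
Letting $s\to0$ shows that $c_i>0$ whenever $w_i>0$.

Let $J_l$ consist of the nonconstant columns with $w_i>0$ and $2^l\le c_i<2^{l+1}$. Then (\ref{drop}) holds. Inequality (\ref{small}) with $s=2^{l+1}$ gives $\beta_l=O(d^2)$. For the second part of (\ref{beta}), use the subadditivity of the cube root. For each $k$, the sum over $l$ of $\min(v/\rho_k,\rho_k/v)^{1/3}$ consists of two geometric series and is $O(1)$. There are at most $d$ values of $k$, so the total is $O(d^{2/3}\cdot d)$.
\end{proof}

In the next two theorems, $\delta\in(0,1)$ is a constant on which the $O$-notation may depend. We fix any approximator and any weight scheme of size $T\ge1$. An algorithm \emph{locates} the oracle if, for every $x\in S$, it outputs a row $y\in S$ that is separated from $x$ with probability at most $\delta$.

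\begin{theorem}\label{const}
If $S$ has VC dimension at most $d$, then a classical randomized algorithm that calls the approximator locates the oracle at price $O(d^{5/2}T)$.
\end{theorem}
\begin{proof}
The error vectors of the algorithms with a given price bound form a convex set. By the minimax theorem, it is enough to achieve error $\delta/2$ when $x$ is drawn from an arbitrary known distribution.

The idea is to follow the conditional mean of the vector $a_x$. A move is paid for either by a change in this mean or by a drop in $\Phi$, and each of these sources holds only $O(T)$ in total. We will see that the task is finished as soon as no move pays for itself. Let $C=c_\delta d^{5/2}$ for a sufficiently large constant $c_\delta$, and start with $w=0$.

{\it Step 1.} Let $\mu$ be the distribution of $x$ conditioned on the outcomes of all previous moves. Let $Z$ be its support, and let $\alpha=\E_\mu a_x$. Replace each $w_i$ by $\max(w_i,\alpha_i^2)$.

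{\it Step 2.} Take the string $z$ and the blocks given by Lemma~\ref{pot}(c). For a nonempty block $J$ and an integer $m\ge1$, define the \emph{move} $(J,m)$ as follows. It calls the approximator with parameters $m$ and $2m$, both times with the distribution on $J$ proportional to $w$. Let $h$ and $h'$ be the answers. If $(h\oplus z)\cap J$ is nonempty, it then queries one column of this set, drawn with probability proportional to $w$. The price of the move is at most $4m$.

{\it Step 3.} For each move, let $Z'$ and $\alpha'$ be the random values that $Z$ and $\alpha$ would take after it. Its \emph{gain} is
\[
 \E\bigl[\Phi(Z,w)-\Phi(Z',w)\bigr]+\E\|\alpha'-\alpha\|^2 .
\]
Both terms are nonnegative and can be computed without queries. If some move $(J,m)$ has gain at least $m/C$, perform one such move and return to Step 1.

{\it Step 4.} Otherwise output a row $y$ drawn from $\mu$.

We first estimate the price. Let $Z_t,\alpha_t,w_t$ be the values at the end of Step 1 after $t$ moves, kept fixed once the algorithm stops. Then $\alpha_t$ is a martingale and $\|\alpha_t\|^2\le T$. For every $n$, the orthogonality of its increments and Doob's $L^2$ maximal inequality give
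\[
 \sum_{t<n}\E\|\alpha_{t+1}-\alpha_t\|^2\le T,\qquad
 \E|w_n|=\sum_i\E\max_{t\le n}\alpha_t(i)^2\le4T .
\]
By Lemma~\ref{pot}(b),
\[
 \sum_{t<n}\bigl(\Phi(Z_t,w_t)-\Phi(Z_{t+1},w_t)\bigr)\le\Phi(Z_0,w_0)+\sum_{t<n}(|w_{t+1}|-|w_t|)\le|w_n| .
\]
The expected sum of the gains is therefore at most $5T$, and the expected price is at most $20CT$. We abort, with an arbitrary output, if the price is about to exceed $80CT/\delta$. This adds at most $\delta/4$ to the error.

Next we bound the error in Step 4. There $x$ and $y$ are independent samples of $\mu$, and every move $(J,m)$ has gain less than $m/C$. We must show that $\Pr[\kappa(x,y)\ge1]\le\delta/4$.

Fix a nonempty block $J=J_l$ and an integer $m\ge1$. Put
\[
 W=w(J),\qquad\eta=4W/m^2,\qquad\zeta=\eta+\sqrt{\eta m/C},
\]
\[
 Y_l=\{x\in Z:w((x\oplus z)\cap J)\le\eta\},\qquad U_x(D)=\sum_{i\in D\cap J}\alpha_ia_x(i).
\]

\textbf{Claim 1.} $\mu(Z\setminus Y_l)\le4m/(C2^l)$, and $Y_l=Z$ if $m=1$.

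The second statement holds because then $\eta\ge W$. For the first, let $x\in Z\setminus Y_l$ and consider the move $(J,m)$. Since $\E\,w((h\oplus x)\cap J)\le\eta/4$, this weight is at most $\eta/2$ with probability at least $1/2$. In that case $(h\oplus z)\cap J$ has weight more than $\eta/2$ inside $x\oplus z$, and at most $\eta/2$ outside it. So, with probability at least $1/4$, the move queries a column $i\in J$ with $x_i\ne z_i$. By (\ref{drop}) and Lemma~\ref{pot}(a), its gain is at least $\mu(Z\setminus Y_l)2^l/4$. This proves the claim.

\textbf{Claim 2.} $\E\bigl[1_{Y_l}(x)\,U_x(x\oplus z)\bigr]\le8\zeta$.

Suppose that a set $D\subseteq J$ is determined by the outcome of a move $(J,m')$, and that $\E\,w(D)\le\eta'$. Conditioning on the outcome replaces $a_x$ by $\alpha'$. Using $\alpha_i^2\le w_i$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{test}
 \E\,U_x(D)=\E\sum_{i\in D}\alpha_i^2+\E\sum_{i\in D}\alpha_i(\alpha_i'-\alpha_i)\le\eta'+\sqrt{\eta'm'/C}.
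\end{equation}
For the analysis only, let $h_0,h_1,\ldots$ be answers of the approximator on $J$ with parameters $m,2m,4m,\ldots$, independent given $x$. The triple $(x,h_j,h_{j+1})$ is distributed as $(x,h,h')$ in the move $(J,2^jm)$. Also $\E\,w((h_j\oplus h_{j+1})\cap J)\le4^{-j}\eta$. Thus (\ref{test}) gives $\E\,U_x(h_j\oplus h_{j+1})\le2^{-j/2}\zeta$. Moreover, $\E\,U_x(h_j\oplus x)\le\sqrt{4^{-j}\eta T}$, which tends to $0$. Since $U_x$ is monotone and subadditive,
\[
 \E\,U_x(h_0\oplus x)\le\sum_{j\ge0}2^{-j/2}\zeta\le4\zeta .
\]
Now let $D=(h_0\oplus z)\cap J$ if this set has weight at most $2\eta$, and let $D=\emptyset$ otherwise. By (\ref{test}), $\E\,U_x(D)\le2\zeta$. Fix $x\in Y_l$. With probability at least $3/4$ we have $w((h_0\oplus x)\cap J)\le\eta$. In that case $D=(h_0\oplus z)\cap J$, and hence $U_x(x\oplus z)\le U_x(D)+U_x(h_0\oplus x)$. The left side depends only on $x$, so
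\[
 \tfrac34U_x(x\oplus z)\le\E\bigl[U_x(D)+U_x(h_0\oplus x)\mid x\bigr].
\]
Averaging over $x$ proves the claim.

We now choose $m$ for the block $J_l$, whose weight is $W=\beta_l2^l$. Let
\[
 \xi_l=\Bigl(\frac{\beta_l}{C^2}\Bigr)^{1/3}+\min\Bigl\{\beta_l2^l,\Bigl(\frac{\beta_l}{C^22^l}\Bigr)^{1/3}\Bigr\},\qquad m=\lceil C2^l\xi_l\rceil .
\]
Either $m=1$ or $m\le2C2^l\xi_l$, so Claim 1 gives $\mu(Z\setminus Y_l)\le8\xi_l$. Furthermore,
\[
 \frac W{mC}\le\frac{\beta_l}{C^2\xi_l}\le\xi_l^2,\qquad
 \frac W{m^2}\le\min\Bigl\{\beta_l2^l,\frac{\beta_l}{C^22^l\xi_l^2}\Bigr\}\le\xi_l .
\]
Hence $\zeta\le6\xi_l$, and the bound in Claim 2 is at most $48\xi_l$.

Let $Y$ be the set of rows of $Z$ that lie in $Y_l$ for all nonempty blocks. Since $x\oplus y\subseteq(x\oplus z)\cup(y\oplus z)$, Markov's inequality and symmetry give
\[
 \Pr[\kappa(x,y)\ge1]\le2\mu(Z\setminus Y)+2\,\E\Bigl[1_Y(x)\sum_{i\in x\oplus z}\alpha_ia_x(i)\Bigr]\le112\sum_l\xi_l .
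\]
Here a column outside all blocks contributes nothing, because either it agrees with $z$ on all of $Z$ or $\alpha_i^2\le w_i=0$.

Finally, let $K=O(d^2)$ be a positive upper bound on all $\beta_l$. By (\ref{beta}), the first terms of the $\xi_l$ sum to $O(d^{5/3}C^{-2/3})$. Splitting the sum of the second terms at $2^l=(KC)^{-1/2}$ bounds it by two geometric series, each $O(\sqrt{K/C})$. Thus
\[
 \sum_l\xi_l=O(d^{5/3}C^{-2/3}+dC^{-1/2})=O(c_\delta^{-1/2}),
\]
and the error in Step 4 is at most $\delta/4$ when $c_\delta$ is large enough.
\end{proof}

For large $d$, it is cheaper to visit all levels of precision on a fixed schedule.

\begin{theorem}\label{log}
For every $S$, a classical randomized algorithm that calls the approximator locates the oracle at price $O(T\log^2 2T)$.
\end{theorem}
\begin{proof}
Again it is enough to achieve error $\delta/2$ for a known distribution of $x$. We also apply the minimax theorem to the columns. It shows that, for any distribution of $x$ and any $m$, there is a finitely supported random choice of $p$ for which the answer satisfies $\Pr[h_i\ne x_i]\le2/m^2$ for every column $i$.

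Let $\tau=2^k$ with $k\ge1$, and let $m_t$ be the largest power of two dividing $t$. In round $t=1,\ldots,\tau-1$, make such a call for the current conditional distribution of $x$, with $m=m_t$. The total price is $k\tau/2$. Then choose $t\in\{0,\ldots,\tau-1\}$ uniformly, and draw $y$ from the distribution of $x$ conditioned on the first $t$ rounds.

We work in $L^2$ of this finite probability space. For $0\le t<\tau$, let $E_t$ be the conditional expectation given the first $t$ rounds. Put $E_{-1}=0$ and $E_\tau=I$. The operators $\Delta_u=E_u-E_{u-1}$, $0\le u\le\tau$, are mutually orthogonal projections. Let $\Gamma=\sum_{t=0}^{\tau-1}E_t=\sum_u(\tau-u)\Delta_u$. Fix a column $i$, and let $X$ be multiplication by $x_i$. Then
\[
 X\Gamma-\Gamma X=\Lambda-\Lambda^*,\qquad\Lambda=\sum_{u<v}(v-u)\Delta_vX\Delta_u .
\]
Let $h$ be the answer in round $t$. If $g=E_{t-1}g$, then $\|(I-E_t)Xg\|\le\|(x_i-h_i)g\|$. Hence
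\begin{equation}\label{band}
 \|(I-E_t)XE_{t-1}\|\le\sqrt2/m_t .
\end{equation}

The terms of $\Lambda$ with $v=u+1$ have a sum of norm at most $1$. Assign every other pair to the unique $t$ with $u<t<v$ that maximizes $m_t$. The pairs assigned to $t$ are exactly those with $t-m_t\le u<t<v\le t+m_t$. Write $v-u=(v-t)+(t-u)$, where both summands are at most $m_t$. By (\ref{band}), the sum $\Lambda_t$ of these terms has norm at most $2\sqrt2$. The operators $\Lambda_t$ with the same value of $m_t$ act on orthogonal subspaces and have orthogonal ranges. There are $k$ such values, so $\|\Lambda\|\le1+2\sqrt2k\le4k$.

Let $g_b=a_x(i)1[x_i=b]$. Since $Xg_0=0$ and $Xg_1=g_1$, the contribution of column $i$ to $\E\,\kappa(x,y)$ is
\[
 \frac2\tau\langle g_1,\Gamma g_0\rangle=\frac2\tau\langle g_1,(X\Gamma-\Gamma X)g_0\rangle
 \le\frac{16k}\tau\|g_0\|\|g_1\|\le\frac{8k}\tau\E\,a_x(i)^2 .
\]
Thus $\E\,\kappa(x,y)\le8kT/\tau$, which is at most $\delta/2$ for some $\tau=O(T\log2T)$. Markov's inequality completes the proof.
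\end{proof}

\section{Tight Bounds for Small VC Dimension}
We now combine the upper bounds with the adversary lower bound.

\begin{theorem}\label{main}
Let $S$ have VC dimension at most $d$.

(a) For every nonconstant function $F$ on $S$,
\[
 \tfrac1{36}A(F)\le Q(F)\le G(F)=O\bigl(d\cdot\min\{d^{5/2},\log^2 2A(F)\}\cdot A(F)\bigr).
\]

(b) Fix a constant $\varepsilon\in(0,1)$. For every $q$-query quantum algorithm, there is a Grover algorithm of cost $O(d^{7/2}q)$ such that, for every $x\in S$, the two output distributions have total variation distance at most $\varepsilon$.
\end{theorem}
\begin{proof}
With the approximator of Lemma~\ref{approx}, an algorithm of price $B$ becomes a Grover algorithm of cost $O(dB)$.

(a) The first two inequalities were noted in Section~2. For the last bound, apply Theorem~\ref{const} or Theorem~\ref{log} to an optimal weight scheme with $\delta=1/3$, and output $F(y)$. This is correct whenever $x$ and $y$ are not separated.

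(b) We may assume $q\ge1$. Apply Theorem~\ref{const} to the scheme of Proposition~\ref{adv}, with $\delta=\varepsilon/2$ in both. Then sample the output of the given algorithm on the known row $y$, which needs no queries.
\end{proof}

Theorem~\ref{main} lets us prove quantum lower bounds by analyzing Grover algorithms only. As an example, we extend the ordered search bound \cite{Amb99,HNS02} to all matrices of bounded VC dimension.

\begin{theorem}\label{count}
If $F$ takes $K\ge2$ different values, then $G(F)\ge\log_9(2K/3)$. Hence every OIP with $M\ge2$ rows and VC dimension at most $d$ needs $\Omega(d^{-7/2}\log M)$ quantum queries.
\end{theorem}
\begin{proof}
Both factors in (\ref{amp}) have absolute value at most $2r+1$. So a Grover call measures index $i$ with probability at most $(2r+1)^2p_i$, whatever $x$ is. Its outcome $o$ is an index and at most one bit. Therefore
\[
 \sum_o\max_x\Pr[o\mid x]\le2(2r+1)^2\le9^{r+1}.
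\]
Fix the classical coins of a Grover algorithm of cost $B$. By induction on $B$, the same sum over complete transcripts is at most $9^B$. Choose one row for each value of $F$. Each transcript gives the right answer for at most one of them, so their success probabilities sum to at most $9^B$. Averaging over the coins gives $2K/3\le9^B$. The second statement follows from Theorem~\ref{main}.
\end{proof}

Both ratios in Theorem~\ref{main}(a) can grow linearly with $d$.

\begin{theorem}\label{need}
(a) For all $d,k\ge1$, there is an OIP of VC dimension at most $d$ with $Q\le k$ and $G=\Omega(dk)$.

(b) For all $d\ge1$, there is an OIP of VC dimension at most $d$ with $A\le4$ and $Q=\Omega(d)$.
\end{theorem}
\begin{proof}
(a) We chain $k$ Bernstein--Vazirani problems. The rows are the sequences $(c_1,\ldots,c_k)$ of $d$-bit strings. The columns are the sequences $(b_1,\ldots,b_{j-1},u)$ of $d$-bit strings with $1\le j\le k$. The entry is $c_j\cdot u \bmod 2$ if $(b_1,\ldots,b_{j-1})=(c_1,\ldots,c_{j-1})$, and $0$ otherwise. One quantum query finds each $c_j$ in turn, so $Q\le k$. Since $M=2^{dk}$, Theorem~\ref{count} gives $G=\Omega(dk)$.

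Consider a shattered set of columns. Some row is $1$ on all of them, so their prefixes $(b_1,\ldots,b_{j-1})$ form a chain. A $1$ in a column with a longer prefix would determine the entry in a column with a shorter one. Hence all the prefixes are equal. At most $2^d$ patterns occur on such columns, so there are at most $d$ of them.

(b) Let $S$ be a code of length $d$ with minimum distance at least $d/4$ and $M=2^{\Omega(d)}$ words, as given by the Gilbert--Varshamov bound. The weights $a_x(i)=2/\sqrt d$ show that $A\le4$. By \cite{FGGS99}, identifying one of $M$ strings of length $d$ with $q$ queries requires $\sum_{j\le q}\binom dj\ge2M/3$. Hence $Q=\Omega(d)$.
\end{proof}

\section{Classical Lower and Upper Bounds}
Theorem~\ref{const} holds for any approximator, including classical ones. This shows that the Grover and Bernstein--Vazirani matrices decide which speedups a family of matrices allows. Call a family \emph{hereditary} if it is closed under deleting rows and under deleting, permuting and flipping columns. Equal rows are merged.

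\begin{theorem}\label{three}
Let $\mathcal S$ be a hereditary family, and let $F$ range over the nonconstant functions on its members. The constants below depend only on $\mathcal S$.

(i) If some identity matrix is not in $\mathcal S$, then $R(F)=\Theta(Q(F))$ for all $F$.

(ii) If $\mathcal S$ contains all identity matrices but not all Bernstein--Vazirani matrices, then $R(F)=O(Q(F)^2)$ for all $F$, and this is tight.

(iii) If $\mathcal S$ contains all Bernstein--Vazirani matrices, then $R(F)$ is unbounded even when $Q(F)=1$.
\end{theorem}
\begin{proof}
Identification for the $N\times N$ identity matrix has $R=\Theta(N)$ and $Q=\Theta(\sqrt N)$. For the Bernstein--Vazirani matrix it has $R=\Theta(\log N)$ and $Q=1$. This gives (iii) and the tightness in (ii).

In (i) and (ii), some $K\times K$ matrix with distinct rows is missing from $\mathcal S$. Then no member shatters $K$ columns, so we can take $d=K$. By Theorem~\ref{const} and Proposition~\ref{adv}, we can compute $F$ at price $O(Q(F))$ with any approximator. By Proposition~\ref{pac}(a), an approximator only has to find the values of $x$ on $n=O(m^2)$ random columns. In (ii) we query all of them. The sum of the squares of the prices is $O(Q(F)^2)$, as required.

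In (i) the missing matrix is the $K\times K$ identity, and we find these values faster by a standard halving argument \cite{Heg95,HY15}. Let $Z$ be the set of patterns still possible on the $n$ columns. Initially $|Z|\le(n+1)^d$ by Sauer's lemma \cite{Sau72}. While $|Z|\ge2$, flip the columns so that each has at most $|Z|/2$ ones. Choose a minimal set $I$ of columns on which at most one pattern is all zero. By minimality, for each $i\in I$ some pattern is $1$ at $i$ and $0$ on the rest of $I$. These patterns form an identity matrix, so $|I|<K$. Querying $I$ leaves at most $|Z|/2$ patterns, whether or not a $1$ is seen. Thus $O(\log2m)=O(m)$ queries suffice for a call of price $m$. Hence $R(F)=O(Q(F))$, while $Q(F)\le R(F)$ always holds.
\end{proof}

\section{Concluding Remarks}
The main remaining question is the dependence on $d$. The worst ratio $G(F)/A(F)$ lies between $\Omega(d)$ and $O(d^{7/2})$, and Theorem~\ref{log} suggests that the lower value may be the truth. Our proof allows every block of columns the full dimension $d$, and a sharper argument might share the dimension among the blocks.

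Our algorithm depends on optimal adversary weights and on exact conditional distributions. It would be useful to know whether a simple greedy rule for choosing the next search is also optimal, and whether such a rule can be made time-efficient for geometric matrices. Finally, we have treated Boolean oracles only. For larger alphabets, one would need a replacement for the shattered sets in Lemma~\ref{pot}.

\end{document}
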